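# Predicting Label Distribution from Partial Rankings: When Can One More Comparison Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Jia measure the quality of an annotation by its EAE (expected approximation error), and compute it when all pairs of relevant labels are compared and when none are. In this paper, we study the annotations in between and ask whether further correct comparisons can increase the EAE. On the one hand, we prove that, at zero margin, a fully ranked group of labels is never harmed: any comparisons between the group and other labels strictly reduce its error. This leads to the exact minimum and maximum of the EAE over partial rankings of given size and width. On the other hand, one comparison added to a general partial ranking of $m$ labels can multiply the EAE by order $m^{2/3}$, and no set of comparisons can exceed this order. The main tool is a sharp variance inequality for order polytopes, which also proves a conjecture of Aires and Kahn with the optimal constant. Finally, we give tail bounds and an extension to positive margins.

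## 1 Introduction

A label distribution records how strongly each label describes an instance. Since such degrees are expensive to collect, they are often estimated from cheaper annotations. Lu and Jia [1] compare two annotation forms by their EAE, the mean squared distance between two independent uniform vectors of degrees consistent with the annotation. With $m$ relevant labels and zero margin, their formulas give

$$
\frac m6\ \text{ for logical labels},\qquad \frac{m}{3(m+1)}\ \text{ for a multi-label ranking}. \tag{1}
$$

Thus a ranking has bounded error however many labels it contains.

An expert who compares labels one pair at a time passes through many partial rankings between these two forms. It is natural to expect each answer to help, and the law of total variance shows that it does on average over the possible answers. However, an instance receives only one answer, and shrinking a convex set can increase its variance. Hence we ask: *can correct comparisons make an annotation worse, and by how much?*

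On the one hand, we show that the ranking formula in Eq. (1) bounds the error of a ranked group whatever other comparisons are known. Consequently, a partial ranking covered by $w$ rankings has EAE at most $mw/(3(m+w))$. The two values in Eq. (1) are the cases $w=m$ and $w=1$.

On the other hand, we construct an annotation with EAE at most $1$ whose EAE rises to order $m^{2/3}$ after one more comparison, and we prove that this exponent is the worst possible.

## 2 Theoretical analysis

### 2.1 Preliminary

Irrelevant labels have degree zero and contribute no error, so we consider only the relevant labels $[m]=\{1,\dots,m\}$. A *partial ranking* $P$ is a strict partial order on $[m]$, where $i\prec j$ means that label $j$ has the larger degree. A *chain* is a set of pairwise comparable labels, and an *antichain* is a set of pairwise incomparable labels. The *width* $w$ is the largest size of an antichain. By Dilworth's theorem [2], it is also the smallest number of chains partitioning $[m]$. We say that $Q$ *refines* $P$ if it contains every relation of $P$.

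**Assumption 1** *Given $P$ and a margin $\delta\ge0$, the label description vector $\boldsymbol z$ is uniform on*

$$
\mathcal S_P^\delta=\{\boldsymbol z\in[\delta,1]^m: z_i+\delta\le z_j\text{ whenever }i\prec j\},
$$

*and this set has positive volume.*

This includes both annotation forms of [1]. We take $\delta=0$ unless a margin is displayed; the set is then the order polytope of $P$.

Given all other coordinates, $z_i$ is uniform on the *window* $[L_i,U_i]$, where

$$
L_i=\max\big(\{\delta\}\cup\{z_j+\delta:j\prec i\}\big),\qquad U_i=\min\big(\{1\}\cup\{z_j-\delta:j\succ i\}\big).
$$

We write $\mu_i=\mathbb E z_i$ and $g_i=\mathbb E[z_i-L_i]=\mathbb E[U_i-z_i]$.

### 2.2 Theoretical results

All proofs are in the appendix. We use the EAE of [1] with equal implicit and explicit margins.

**Definition 1** *Let $\hat{\boldsymbol z}$ be an independent copy of $\boldsymbol z$. The EAE of a set $C$ of labels is*

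$$
\epsilon_P^\delta(C)=\mathbb E\sum_{i\in C}(z_i-\hat z_i)^2=2\sum_{i\in C}\operatorname{Var}z_i .
$$

*The EAE of $P$ is $\epsilon_P^\delta=\epsilon_P^\delta([m])$.*

We first bound the variance of one label by the mean length of its window.

**Theorem 1** *For every partial ranking and every label $i$,*

$$
\operatorname{Var}z_i\le\mu_i(1-\mu_i)\,\frac{g_i}{1+g_i}. \tag{2}
$$

*Equality holds for every label when $P$ is a disjoint union of chains.*

Aires and Kahn [3, Conjecture 3.1] conjectured that $\mathbb E[U_i-L_i]>c\operatorname{Var}z_i$ for some absolute constant $c>0$. Theorem 1 gives $c=8$, and the middle label of a long chain shows that no larger constant works. Next we sum Eq. (2) along a chain.

**Theorem 2** *If $C$ is a chain of $k\geq1$ labels in any partial ranking $P$, then*

$$
\epsilon_P(C)\le\frac{k}{3(k+1)}, \tag{3}
$$

*with equality if and only if no label in $C$ is comparable with a label outside $C$.*

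**Corollary 1** *Suppose that $P$ consists of layers, each entirely below the next, and that each layer is a disjoint union of chains. Then $\epsilon_Q<\epsilon_P$ for every refinement $Q\ne P$.*

Corollary 1 covers logical labels, rankings of a subset of the labels, separately ranked groups, and ordered grades within which no order is reported. To treat general annotations, we relate the EAE to ranks.

**Lemma 1** *Let $f_i$ be the rank of label $i$ in a uniformly random linear extension of $P$, and let $R(P)=\sum_i\operatorname{Var}f_i$. Then*

$$
\epsilon_P=\frac{m}{3(m+1)}+\frac{2R(P)}{(m+1)^2}.
$$

**Theorem 3** *If $P$ has $m$ labels and width $w$, then*

$$
\frac{m}{3(m+1)}+\frac{w(w^2-1)}{6(m+1)^2}\ \le\ \epsilon_P\ \le\ \frac{mw}{3(m+w)}. \tag{4}
$$

*The lower bound is attained for all $1\le w\le m$. The maximizers of $\epsilon_P$ are exactly the disjoint unions of $w$ chains whose sizes differ by at most one. They attain the upper bound when $w$ divides $m$.*

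In particular, bounded width suffices for bounded error. The two sides of Eq. (4) also limit the harm that comparisons can do.

**Theorem 4** *Let $\Lambda(m)$ be the maximum of $\epsilon_Q/\epsilon_P$ over partial rankings $P$ of $m$ labels and their refinements $Q$. Then*

$$
\Big(\frac3{64}-o(1)\Big)m^{2/3}\le\Lambda(m)\le1+\frac23(m+1)^{2/3}.
$$

*The lower bound holds even when $Q$ is generated by $P$ and one additional comparison.*

The windows control large errors as well as mean errors.

**Theorem 5** *For every partial ranking of width $w$, every label $i$ and every $s>0$,*

$$
\Pr(|z_i-\mu_i|\ge s)\le2e^{-s^2/g_i},\qquad \Pr(\|\boldsymbol z-\hat{\boldsymbol z}\|_2^2\ge s)\le\sqrt2\,e^{-s/(4w)}.
$$

The proof of Theorem 1 uses a rescaling that is unavailable when $\delta>0$. A different argument covers every margin.

**Theorem 6** *Under Assumption 1 with any $\delta\ge0$, every label satisfies $\operatorname{Var}z_i\le g_i/4$. If $P$ has width $w$ and $C$ is a chain of $k$ labels, then*

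$$
\epsilon_P^\delta(C)\le\frac{k(1-k\delta)}{2(k+1)},\qquad \epsilon_P^\delta\le\frac{m(w-m\delta)}{2(m+w)}.
$$

## 3 Algorithms

Theorem 3 gives a stopping rule for annotation. To guarantee an EAE below $w_0/3$, collect comparisons until the width is at most $w_0$. The width can be computed by bipartite matching. It suffices to sort $w_0$ groups of nearly equal size, which takes at most $m\lceil\log_2\lceil m/w_0\rceil\rceil$ comparisons.

Since refinement cannot increase the width, this guarantee survives all later consistent answers. By Theorem 4, a guarantee based only on the current value of the EAE need not survive even one.

## 4 Related work

This paper is related to label enhancement and to random linear extensions. In the first area, the EAE was introduced in [1], and later papers consider rankings with ties [4] and ternary labels [5]. These works treat particular annotation forms, whereas we allow arbitrary partial orders.

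In the second area, the closest work is by Aires and Kahn [3, 6]. They introduce the mean window length as a parameter and prove lower bounds on variances. The lower bound in Eq. (4) is their window argument [3, Theorem 2.9 and Eq. (25)] with exact constants. In the opposite direction they pose the conjecture stated above, and remark that they cannot exclude a variance of order $1$ together with a mean window of order $1/m$. Subsequent work includes Haqi's bound on gaps between expected ranks [7] and Aires's proof of the Kahn–Saks conjecture [8]. We know of no earlier proof of the window conjecture, of Theorems 2 and 4, or of the upper bound in Eq. (4).

Several of our tools are classical. We use the transfer map of Stanley [9], in a form close to that of [10]. Applying the FKG inequality to linear extensions goes back to Shepp [11]. The exponential substitution in Lemma 2 is the one used for unconditional convex bodies in [12]. Passing from a bounded Stein kernel to a Gaussian tail is standard [13]. The pairing in Appendix A.8 is modelled on the transport proof of the Prékopa–Leindler inequality.

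## 5 Limitations and conclusion

**Limitations.** 1) As in [1], the degrees are unnormalized and uniformly distributed. 2) Unequal implicit and explicit margins introduce a squared distance between two centroids, which we do not bound. 3) The exact extremal results are for $\delta=0$, where the EAE bounds of Theorem 6 lose a factor $3/2$. 4) Theorem 4 determines the exponent but not the leading constant.

**Conclusion.** At zero margin, correct comparisons never increase the error of a fully ranked group. For general partial rankings they can increase the error, and the largest possible factor is $\Theta(m^{2/3})$. The width gives a sharp error guarantee that further comparisons cannot invalidate.

## A Appendix

### A.1 Auxiliary results

We use three known results.

- **FKG inequality** [14]. Under the uniform law on a compact subset of $\mathbb R^n$ that has positive volume and is closed under coordinatewise minimum and maximum, bounded nondecreasing functions have nonnegative covariance. For $n=1$ this holds under any law (Chebyshev's association inequality).
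- **Prékopa's theorem** [15]. Integrating a log-concave function over some of its variables gives a log-concave function.
- **Antichain inequality** ([16]; see [3, Theorem 5.6]). If $e(P)$ counts linear extensions and $A$ is an antichain, then $\sum_{i\in A}e(P-i)\le e(P)$.

We also need the transfer map. Consider the set defined by $\lambda_j\le z_j\le\lambda'_j$ for all $j$, and $z_h+\delta\le z_j$ for $h\prec j$. Put

$$
u_j=z_j-\max\big(\{\lambda_j\}\cup\{z_h+\delta:h\prec j\}\big).
$$

This map is a volume-preserving bijection of Euclidean space, since each coordinate is translated by a function of earlier ones. By induction, its inverse gives $z_j$ as the maximum of $\lambda_{\min C}+(|C|-1)\delta+\sum_{h\in C}u_h$ over chains $C$ with top element $j$. Hence the image of our set is

$$
\Big\{\boldsymbol u\ge0:\ \lambda_{\min C}+(|C|-1)\delta+\sum_{h\in C}u_h\le\lambda'_{\max C}\ \text{ for every nonempty chain }C\Big\}. \tag{5}
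$$

**Lemma 2** *Let $K(l,v)\subset\mathbb R_{\ge0}^n$ be a bounded set defined by finitely many constraints $c+\sum_{j\in J}u_j\le b$, where each $c\ge0$ is constant and each $b$ is one of $l,v,1$. Then $\operatorname{Vol}K(e^\xi,e^\eta)$ is log-concave in $(\xi,\eta)$.*

*Proof.* Substitute $u_j=e^{s_j}$. Each nonvacuous constraint bounds the convex function $\log(c+\sum_{j\in J}e^{s_j})$ by $\xi$, $\eta$ or $0$. The constraints therefore define a convex set in $(\boldsymbol s,\xi,\eta)$. The Jacobian $\exp(\sum_js_j)$ is log-concave, so Prékopa's theorem applies. $\square$

Throughout, $\varphi(t)=t(1-t)$. When a label $i$ is fixed, we drop its subscript and write $Z=z_i$, $a=Z-L$ and $b=U-Z$. The density of $Z$ is $\rho$.

### A.2 Proof of Theorem 1

*Proof.* For $0<t<1$, define

$$
\alpha(t)=\frac{\mathbb E[a\mid Z=t]}{t},\qquad \beta(t)=\frac{\mathbb E[b\mid Z=t]}{1-t}.
$$

**Step 1: $\alpha$ is nondecreasing and $\beta$ is nonincreasing.** This is trivial if $m=1$. Otherwise, given $Z=t$, the vector $(z_j/t)_{j\ne i}$ is uniform on the set $K_t$ of those $\boldsymbol\zeta\in[0,1/t]^{m-1}$ that respect $P$ when we put $\zeta_i=1$. This set satisfies the hypotheses of the FKG inequality.

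For $t<t'$, we have $K_{t'}=K_t\cap\{\max_j\zeta_j\le1/t'\}$. Passing from $t$ to $t'$ thus conditions on a decreasing event. By FKG, this cannot raise the mean of the nondecreasing function $\max_{j\prec i}\zeta_j$, where an empty maximum is $0$. That mean is $1-\alpha(t)$, which proves the claim for $\alpha$. Reversing $P$ and replacing $\boldsymbol z$ by $\boldsymbol 1-\boldsymbol z$ proves it for $\beta$.

**Step 2: reduction to $\mathbb Ea^2$.** Apply Chebyshev's association inequality to $t$ and $\alpha(t)$ under the density $t\rho(t)/\mu$. Since $\mathbb E[Z\alpha(Z)]=g$, we obtain

$$
\mathbb E[Za]\ge g\,\frac{\mathbb EZ^2}{\mu}=g\Big(\mu+\frac{\operatorname{Var}Z}{\mu}\Big).
$$

Symmetrically, $\mathbb E[(1-Z)b]\ge g\big(1-\mu+\operatorname{Var}Z/(1-\mu)\big)$. Adding the two and subtracting $\mathbb Eb=g$ gives

$$
\frac{g\operatorname{Var}Z}{\varphi(\mu)}\le\mathbb E[Z(a-b)]=\frac16\mathbb E(U-L)^2=\frac12\mathbb Ea^2. \tag{6}
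$$

The equalities hold because $Z$ is conditionally uniform on $[L,U]$ and $a-b=2Z-L-U$.

**Step 3: bounding $\mathbb Ea^2$.** Use Eq. (5) with $\delta=0$, $\lambda_j=0$ and $\lambda'_j=1$, so that $u_i=a$. Let $S(s)=\Pr(a\ge s)$ for $0\le s<1$. Translating $u_i$ by $s$ shows that $S(s)$ is proportional to the volume of the set of $\boldsymbol u\ge0$ whose sum is at most $1-s$ on chains containing $i$, and at most $1$ on the other chains. By Lemma 2, $r\mapsto\log S(1-e^{-r})$ is concave on $[0,\infty)$, and it vanishes at $0$.

Set $\kappa=1/g-1$. Comparing this concave function with $-\kappa r$ gives an $s_0\in[0,1]$ such that

$$
(s-s_0)\big(S(s)-(1-s)^\kappa\big)\le0\qquad(0\le s<1).
$$

Both $S(s)$ and $(1-s)^\kappa$ have integral $g$. Therefore

$$
\frac12\mathbb Ea^2=\int_0^1sS(s)\,\mathrm ds\le\int_0^1s(1-s)^\kappa\,\mathrm ds=\frac{g^2}{1+g}.
$$

Together with Eq. (6), this proves Eq. (2).

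For the $j$-th label of an isolated chain of size $k$, we have $Z\sim\operatorname{Beta}(j,k+1-j)$ and $g=1/(k+1)$. Both sides of Eq. (2) then equal $\varphi(\mu)/(k+2)$. $\square$

### A.3 Proof of Theorem 2

*Proof.* Name the labels of $C$ as $1\prec\dots\prec k$. Set $p_0=0$, $p_j=\mu_j$ for $1\le j\le k$, $p_{k+1}=1$, and $d_j=p_{j+1}-p_j$. Each window lies between the neighbouring coordinates of $C$, with endpoints $0$ and $1$ at the ends of the chain. Hence $g_j\le\min(d_{j-1},d_j)$. Theorem 1 gives

$$
\operatorname{Var}z_j\le\varphi(p_j)\Big(\frac{1+p_j}{3}\cdot\frac{d_{j-1}}{1+d_{j-1}}+\frac{2-p_j}{3}\cdot\frac{d_j}{1+d_j}\Big), \tag{7}
$$

because the two weights are positive and sum to one.

We sum Eq. (7) and collect the terms belonging to each gap $[p,q]=[p_j,p_{j+1}]$, of length $d=q-p$. The end gaps need no special treatment, since $\varphi(0)=\varphi(1)=0$. The factorization

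$$
\varphi(p)(2-p)+\varphi(q)(1+q)=(1+q-p)(2p+q-p^2-pq-q^2)
$$

shows that the gap contributes

$$
\frac d3(2p+q-p^2-pq-q^2)=\int_p^q\varphi(t)\,\mathrm dt-\frac{d^2}{6}.
$$

Since $\int_0^1\varphi=1/6$ and $\sum_jd_j=1$, the Cauchy–Schwarz inequality yields

$$
\epsilon_P(C)\le\frac13\Big(1-\sum_{j=0}^kd_j^2\Big)\le\frac{k}{3(k+1)}.
$$

If $C$ is incomparable with all other labels, its coordinates are uniform order statistics and every step is an equality. Otherwise, some cover relation joins a label $j\in C$ to a label $h\notin C$. By symmetry, suppose that $j$ covers $h$. Some linear extension places $h$ last among the predecessors of $j$, so $L_j=z_h$ with positive probability. Hence $g_j<d_{j-1}$, and Eq. (7) is strict. $\square$

### A.4 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* The linear extensions divide $\mathcal S_P^0$ into congruent simplices. Thus the ranks of $\boldsymbol z$ form a uniform linear extension, independent of the sorted coordinates, which are uniform order statistics. It follows that $\sum_i\mathbb Ez_i^2=m/3$ and $\mu_i=\mathbb Ef_i/(m+1)$. Also,

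$$
\sum_i(\mathbb Ef_i)^2=\frac{m(m+1)(2m+1)}6-R(P).
$$

Substituting into $\epsilon_P=2(m/3-\sum_i\mu_i^2)$ proves the lemma. $\square$

*Proof of Corollary 1.* For one layer, apply Theorem 2 in $Q$ to each component chain of $P$. At least one of the inequalities is strict. By Lemma 1, this means that $R$ strictly decreases. For several layers, a refinement can add relations only inside layers, and $R$ is the sum of its values on the layers. Hence $R(Q)<R(P)$, and Lemma 1 applies again. $\square$

### A.5 Proof of Theorem 3

*Proof.* Partition $P$ into $w$ chains of sizes $k_1,\dots,k_w$. By Theorem 2,

$$
\epsilon_P\le\sum_{j=1}^w\frac{k_j}{3(k_j+1)},
$$

with equality exactly when there are no relations between the chains. Since $k/(k+1)$ is strictly concave, the sum is largest exactly when the sizes differ by at most one. Jensen's inequality bounds it by $mw/(3(m+w))$.

For the lower bound, let $A$ be an antichain of size $w$. Given the relative order of the other labels, $f_i$ is uniform on some number $N_i$ of consecutive integers. Therefore

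$$
\operatorname{Var}f_i\ge\frac{\mathbb EN_i^2-1}{12},\qquad \mathbb E\frac1{N_i}=\frac{e(P-i)}{e(P)}.
$$

By the antichain inequality, the average of $\mathbb E[1/N_i]$ over $A$ is at most $1/w$. Jensen's inequality for $x^{-2}$ shows that the average of $\mathbb EN_i^2$ is at least $w^2$. Thus $R(P)\ge w(w^2-1)/12$, and Lemma 1 gives the bound. Equality holds for an antichain of $w$ labels placed below a chain of the remaining labels. $\square$

### A.6 Proof of Theorem 4

*Proof.* Let $P$ have width $w$, and put $y=(w-1)/(m+1)^{2/3}$. Since $Q$ has width at most $w$, Theorem 3 gives

$$
\frac{\epsilon_Q}{\epsilon_P}\le\frac{w}{1+\frac{w^3-w}{2m(m+1)}}\le\frac{1+y(m+1)^{2/3}}{1+y^3/2}\le1+\frac23(m+1)^{2/3}.
$$

The last step uses $y^3+2\ge3y$.

For the lower bound, let $m$ be large, $n=\lfloor m/4\rfloor$ and $r=\lfloor m^{2/3}/2\rfloor$. Let $P$ consist of an antichain $T$ of size $r$ lying entirely below a chain $A$ of size $n$, together with an unrelated chain $B$ of size $m-n-r$. The EAE adds over unrelated components, so Lemma 1 gives

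$$
\epsilon_P\le\frac13+\frac13+\frac{r^3}{6(n+r+1)^2}\le1.
$$

Now add the comparison $\max B\prec\min A$ to obtain $Q$. The labels in $T\cup B$ occupy the first $m-n$ ranks, and the rank of each label of $T$ is uniform among them. By Lemma 1,

$$
\epsilon_Q\ge\frac{r\big((m-n)^2-1\big)}{6(m+1)^2}=\Big(\frac3{64}+o(1)\Big)m^{2/3}.\qquad\square
$$

### A.7 Proof of Theorem 5

*Proof.* Define the Stein kernel $\tau$ by $\rho(t)\tau(t)=\mathbb E[(Z-\mu)\mathbb I(Z>t)]\ge0$. We first show that $\tau\le g/2$. Fix $t\in(0,1)$, write $I=\mathbb I(Z>t)$, and put

$$
A=\mathbb E[aI],\quad B=\mathbb E[bI],\quad r=\frac{\mathbb E[ZI]}\mu,\quad r'=\frac{\mathbb E[(1-Z)I]}{1-\mu}.
$$

Then $r-r'=\rho(t)\tau(t)/\varphi(\mu)\ge0$.

Recall the monotone functions $\alpha$ and $\beta$ from Appendix A.2. Chebyshev's association inequality, under the laws of $Z$ weighted by $Z$ and by $1-Z$, gives $A\ge gr$ and $B\le gr'$. Monotonicity also gives

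$$
\mu\alpha(t)r\le A\le g,\qquad (1-\mu)\beta(t)(1-r')\le g-B\le g. \tag{8}
$$

Consequently,

$$
A-B\ge A\,\frac{r-r'}r\ge\frac{\alpha(t)\rho(t)\tau(t)}{1-\mu}.
$$

The integral of $(2x-L-U)\mathbb I(x>t)$ over $x\in[L,U]$ equals $(t-L)(U-t)$ if $L<t<U$, and zero otherwise. Hence

$$
A-B=\rho(t)\,\mathbb E[ab\mid Z=t]\le\rho(t)\varphi(t)\alpha(t)\beta(t).
$$

The inequality is FKG on the slice $Z=t$, where $a$ is nonincreasing and $b$ is nondecreasing.

Thus $\tau(t)\le(1-\mu)\beta(t)\varphi(t)$. Reversing $P$ gives $\tau(t)\le\mu\alpha(t)\varphi(t)$ as well. At least one of $r$ and $1-r'$ is at least $1/2$, so Eq. (8) yields $\tau(t)\le2g\varphi(t)\le g/2$.

Let $M(\lambda)=\mathbb Ee^{\lambda(Z-\mu)}$. Integration by parts gives $M'(\lambda)=\lambda\mathbb E[\tau(Z)e^{\lambda(Z-\mu)}]$. Hence $M(\lambda)\le e^{g\lambda^2/4}$ for all real $\lambda$, and Chernoff's bound proves the first claim.

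For the second, put $X_i=z_i-\hat z_i$, so that $\mathbb Ee^{\lambda X_i}\le e^{g_i\lambda^2/2}$. With $N$ an independent standard normal variable,

$$
\mathbb Ee^{X_i^2/(4g_i)}=\mathbb Ee^{NX_i/\sqrt{2g_i}}\le\mathbb Ee^{N^2/4}=\sqrt2.
$$

By Appendix A.3, the $g_i$ sum to at most $1$ on each chain, so $G=\sum_ig_i\le w$. Jensen's inequality with weights $g_i/G$ gives $\mathbb E\exp(\sum_iX_i^2/(4G))\le\sqrt2$. Markov's inequality completes the proof. $\square$

### A.8 Proof of Theorem 6

*Proof.* **Step 1: a function of two variables.** For $l,v\in(0,1]$, define

$$
F(l,v)=\frac{\operatorname{Vol}\{(z_j)_{j\ne i}\in\mathcal S_{P-i}^\delta:L\le l,\ U\ge1-v\}}{\operatorname{Vol}\mathcal S_P^\delta}.
$$

Then $F(t,1-t)=\rho(t)$. For fixed $L\le U$, the triangle $\{l\ge L,\ v\ge1-U,\ l+v\le1\}$ has area $(U-L)^2/2=\int_L^U(t-L)\,\mathrm dt$. Hence

$$
g=\iint_{l+v\le1}F(l,v)\,\mathrm dl\,\mathrm dv. \tag{9}
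$$

Apply Eq. (5) to $P-i$. Take $\lambda_j=1-v+\delta$ for $j\succ i$ and $\lambda_j=\delta$ otherwise. Take $\lambda'_j=l-\delta$ for $j\prec i$ and $\lambda'_j=1$ otherwise. Besides $\delta\le l$, the constraints are

- $(|C|+1)\delta+\sum_Cu_j\le l$ for chains entirely below $i$;
- $|C|\delta+\sum_Cu_j\le v$ for chains entirely above $i$;
- $|C|\delta+\sum_Cu_j\le1$ for the remaining chains.

By Lemma 2, $F(e^\xi,e^\eta)$ is log-concave for $\xi,\eta\le0$.

**Step 2: integration along chords.** The density $\rho$ is log-concave by Prékopa's theorem, so it is positive and continuous inside its support. For $0<\theta<\theta_0=\mathbb E(Z-\mu)_+$, define $p(\theta)<\mu<q(\theta)$ by

$$
\int_p^\mu(\mu-t)\rho(t)\,\mathrm dt=\theta=\int_\mu^q(t-\mu)\rho(t)\,\mathrm dt.
$$

These functions are continuously differentiable, with $p'<0<q'$, and

$$
\rho(p)|p'|=\frac1{\mu-p},\qquad\rho(q)q'=\frac1{q-\mu},\qquad\operatorname{Var}Z=\int_0^{\theta_0}(q-p)\,\mathrm d\theta. \tag{10}
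$$

Let $\gamma(t)=(\log t,\log(1-t))$, and consider

$$
(\theta,s)\mapsto(\xi,\eta)=(1-s)\gamma(p)+s\gamma(q),\qquad0<s<1.
$$

This map is injective, because chords of a strictly concave graph with strictly nested endpoints are disjoint. Its image lies in the convex region $e^\xi+e^\eta\le1$.

Write $D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Direct computation gives

$$
\det\big(\gamma(q)-\gamma(p),\gamma'(p)\big)=\frac{D(p\|q)}{\varphi(p)},\qquad \det\big(\gamma(q)-\gamma(p),\gamma'(q)\big)=-\frac{D(q\|p)}{\varphi(q)}.
$$

By Pinsker's inequality, both divergences are at least $2(q-p)^2$. The weighted AM–GM inequality therefore bounds the absolute Jacobian:

$$
J=(1-s)\frac{|p'|D(p\|q)}{\varphi(p)}+s\,\frac{q'D(q\|p)}{\varphi(q)}\ge2(q-p)^2\Big(\frac{|p'|}{\varphi(p)}\Big)^{1-s}\Big(\frac{q'}{\varphi(q)}\Big)^s.
$$

Step 1 gives $e^{\xi+\eta}F(e^\xi,e^\eta)\ge(\varphi(p)\rho(p))^{1-s}(\varphi(q)\rho(q))^s$. Inserting these bounds into Eq. (9) and using Eq. (10), we obtain

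$$
g\ge\int_0^{\theta_0}\!\!\int_0^1\frac{2(q-p)^2}{(\mu-p)^{1-s}(q-\mu)^s}\,\mathrm ds\,\mathrm d\theta\ge\int_0^{\theta_0}\frac{2(q-p)^2}{\sqrt{(\mu-p)(q-\mu)}}\,\mathrm d\theta\ge4\operatorname{Var}Z.
$$

The last two steps use Jensen's inequality in $s$ and $\sqrt{(\mu-p)(q-\mu)}\le(q-p)/2$.

**Step 3: summation.** For a chain $1\prec\dots\prec k$, set $d_0=\mu_1-\delta$, $d_k=1-\mu_k$, and $d_j=\mu_{j+1}-\mu_j-\delta$ for $0<j<k$. These numbers sum to $1-k\delta$, and $g_j\le\min(d_{j-1},d_j)$.

Let $d_h$ be the largest of them. Use $g_j\le d_{j-1}$ for $j\le h$ and $g_j\le d_j$ for $j>h$. Every gap except $d_h$ is used once, so

$$
\epsilon_P^\delta(C)\le\frac12\sum_{j=1}^kg_j\le\frac{k(1-k\delta)}{2(k+1)}.
$$

Finally, $k(1-k\delta)/(k+1)=1+\delta-k\delta-(1+\delta)/(k+1)$ is concave in $k$. Summing over a partition into $w$ chains and applying Jensen's inequality gives the bound on $\epsilon_P^\delta$. $\square$
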